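# The Price of Discriminators in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Several frameworks for reinforcement learning test the hypotheses of a class $\mathcal F$ by maximizing an estimation function over a class $\mathcal V$ of discriminators. In the Admissible Bellman Characterization (ABC) framework of Chen et al. (2022), the OPERA algorithm needs a number of episodes linear in the rank $d$, where earlier discriminator-based methods needed $d^2$. Its analysis assumes that the estimation function is decomposable and that each hypothesis has one globally optimal discriminator. We prove that this saving is impossible without such assumptions, and we determine how it is lost. Suppose that decomposability is dropped and that the average errors of each hypothesis are detected by $k$ unknown discriminators. Under mild size conditions and up to logarithmic factors, the minimax regret is

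$$\min\Big\{T,\ \frac H\kappa\sqrt{dT\,\big(\log|\mathcal F|+\min\{k,\,d,\,\log|\mathcal F|\}\cdot\log|\mathcal V|\big)}\Big\},$$

where $H$ is the horizon and $\kappa$ the Bellman dominance constant. In particular, the factor $d^2\log|\mathcal V|$ in the sample complexity of generalized bilinear classes is optimal. This remains true when the estimation function is a Bellman residual weighted by a test function.

## 1 Introduction

Reinforcement learning (RL) in a large state space is statistically tractable only under structural assumptions. A common one is that data from a few policies suffice to expose every wrong hypothesis. Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019), Bellman eluder dimension (Jin et al., 2021) and bilinear classes (Du et al., 2021) all formalize this idea.

In the more general of these frameworks, an error becomes visible only when the right *discriminator* is applied to the data. For rank $d$, the algorithms of Sun et al. (2019) and Du et al. (2021) use a number of episodes proportional to $d^2\log(|\mathcal F||\mathcal V|)$. Chen et al. (2022) reduced $d^2$ to $d$ with the OPERA algorithm. They added two conditions, *decomposability* and *global discriminator optimality*. For witness rank, the second is the additional assumption under which they improve on Sun et al. Their upper bound does not tell us whether these conditions make the learning problem easier. This leads to the question:

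<p align="center"><i>Can OPERA's rate be attained without its two conditions, and if not, what does a discriminator class cost?</i></p>

We answer this question for on-policy classes.

- **A lower bound.** We introduce the *multiplicity* $k$, the number of discriminators needed to detect the average errors of one hypothesis across all policies. We show that the discriminators cost $d\cdot\min\{k,d,\log|\mathcal F|\}\cdot\log|\mathcal V|$ episodes, in units of $H^2/(\kappa\epsilon)^2$. The two entropies can therefore multiply, and the rank can enter quadratically. The bound loses no logarithmic factor.
- **A matching algorithm.** We attain this rate, with $\sqrt T$ regret, for every $k$. For $k=1$ this is OPERA's rate without decomposability.
- **The decomposable case.** Here OPERA can have regret exponential in $\log|\mathcal F|$ if global discriminator optimality fails. A change of discriminators repairs this and removes $\log|\mathcal V|$ from the bound.

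| Assumptions | Earlier upper bound | This paper |
|---|---|---|
| Decomposable | $d(L_{\mathcal G}+L_{\mathcal V})$, given global optimality (Chen et al.) | $dL_{\mathcal G}$ without it (upper bound) |
| Not decomposable, $k=1$ | $d^2(L_{\mathcal F}+L_{\mathcal V})$ (Du et al.) | $d(L_{\mathcal F}+L_{\mathcal V})$ (tight) |
| Not decomposable, $k$ unrestricted | $d^2(L_{\mathcal F}+L_{\mathcal V})$ (Du et al.) | $dL_{\mathcal F}+d\min\{d,L_{\mathcal F}\}L_{\mathcal V}$ (tight) |

**Table 1.** Episodes needed to find an $\epsilon$-optimal policy with constant probability, in units of $H^2/(\kappa\epsilon)^2$ and up to logarithms. Here $L_{\mathcal X}=\log|\mathcal X|$, and $\mathcal G\supseteq\mathcal F$ is OPERA's auxiliary class. The bounds of Du et al. carry higher powers of $H$.

**Organization.** §2 fixes the setting and §3 defines the classes we study. §4 states the results and §5 lists open questions. Related work and all proofs appear in the appendix.

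**Notation.** Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(HT)$.

## 2 Preliminaries

An episodic Markov decision process (MDP) has horizon $H$, a fixed initial state $s_1$, and nonnegative rewards whose sum is at most one. The observation at step $h$ is $o_h=(s_h,a_h,r_h,s_{h+1})$. Let $V^\pi$ and $V^*$ be the value of $\pi$ and the optimal value at $s_1$. A learner that plays $\pi^1,\dots,\pi^T$ has $\mathrm{Regret}(T)=\sum_t(V^*-V^{\pi^t})$.

**Hypothesis Classes.** Each $f$ in a finite set $\mathcal F$ specifies $[0,1]$-valued functions $Q_{h,f}$, the functions $V_{h,f}=\max_aQ_{h,f}(\cdot,a)$, and a greedy policy $\pi_f$. Put $V_{H+1,f}=0$ and $V_f=V_{1,f}(s_1)$. We assume that some $f^*\in\mathcal F$ has $Q_{h,f^*}=Q_h^*$ for all $h$. We do not require $\mathcal F$ to be a product over steps, and the analysis of OPERA does not need this either.

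The Bellman residual and its on-policy mean are

$$e_{h,f}(o_h)=Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1}),\qquad \mathcal E_h(f)=\mathbb E_{\pi_f}\,e_{h,f}(o_h).$$

Telescoping gives

$$V_f-V^{\pi_f}=\sum_{h=1}^H\mathcal E_h(f).\tag{1}$$

**Functional Eluder Dimension.** A *coupling function* is a family of maps $G_h:\mathcal F\times\mathcal F\to[-1,1]$. Following Chen et al., $\dim_{\rm FE}(\mathcal F,G,\omega)$ is the largest $n$ for which there are $h$, $\omega'\ge\omega$ and $g_1,\dots,g_n$ with the following property. For each $t\ge2$, some $f$ satisfies

$$\sum_{s<t}G_h(f,g_s)^2\le\omega'^2\qquad\text{and}\qquad|G_h(f,g_t)|>\omega'.$$

We say that $G$ has *rank at most $d$* if $G_h(f,g)=\langle W_h(f),X_h(g)\rangle$ with both factors in the unit ball of $\mathbb R^d$. In that case $\dim_{\rm FE}(\mathcal F,G,\omega)=O(d\log(2/\omega))$ for $\omega\le1$ (Russo and Van Roy, 2013; Chen et al., 2022).

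**Tools.** We use three published results.

- **(F1)** Let $\dim_{\rm FE}(\mathcal F,G,T^{-1/2})\le d$, $\beta\ge1$ and $n\le T$. If $\sum_{s<t}G_h(f_t,f_s)^2\le\beta$ for all $t\le n$, then $\sum_{t\le n}|G_h(f_t,f_t)|\le C\sqrt{d\beta n}$ (Jin et al., 2021, Lemma 41; Chen et al., 2022).
- **(F2)** The average of $n$ i.i.d. vectors in a Euclidean unit ball is at distance at least $t$ from its mean with probability at most $2e^{-nt^2/8}$ (Pinelis, 1994).
- **(F3)** A centered Gaussian measure $\mu$ satisfies $\mu(A\cap B)\ge\mu(A)\mu(B)$ for closed convex sets $A,B$ that are symmetric about the origin (Royen, 2014).

## 3 Averaged Bellman Characterizations

The learner is given $\mathcal F$, a finite set $\mathcal V$, and an *estimation function* $\ell_{h,g}(o_h,f,v)$ with values in a Euclidean unit ball. Here $g$ is the hypothesis being executed, $f$ is the one being tested, and $v\in\mathcal V$ is the discriminator. The learner does not know $G$.

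### 3.1 The Conditions Behind OPERA

In the on-policy case, Chen et al. assume the following for all $h,f,g$.

- **(A1) Mean-square domination.** $\max_v\mathbb E_{\pi_g}\big\|\mathbb E[\ell_{h,g}(o_h,f,v)\mid s_h,a_h]\big\|^2\ge G_h(f,g)^2$.
- **(A2) Bellman dominance.** $\kappa|\mathcal E_h(f)|\le|G_h(f,f)|$, where $\kappa\in(0,1]$.
- **(A3) Decomposability.** The function $\ell_{h,g}(o,f,v)$ is the case $f'=f$ of a known bounded function $\ell_{h,g}(o,f,f',v)$, where $f'$ ranges over a class $\mathcal G\supseteq\mathcal F$. There is a map $\mathcal T:\mathcal F\to\mathcal G$ with $\mathcal Tf^*=f^*$ such that, for all $f'$, $v$ and every tuple $o=(s,a,r,s')$,
$$\ell_{h,g}(o,f,f',v)-\ell_{h,g}(o,f,\mathcal Tf,v)=\mathbb E[\ell_{h,g}(o_h,f,f',v)\mid s_h=s,\,a_h=a].$$
- **(A4) Global discriminator optimality.** One $v_h^*(f)$ maximizes $\|\mathbb E[\ell_{h,g}(o_h,f,v)\mid s_h,a_h]\|$ for all $g,s_h,a_h$ at once.

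In episode $t$, OPERA executes the hypothesis $f^t$ with the largest $V_f$ among those that satisfy, for all $h$ and $v$,

$$\sum_{i<t}\|\ell_{h,f^i}(o_h^i,f,f,v)\|^2-\min_{f'\in\mathcal G}\sum_{i<t}\|\ell_{h,f^i}(o_h^i,f,f',v)\|^2\le\beta.\tag{2}$$

Let $d=\dim_{\rm FE}(\mathcal F,G,T^{-1/2})$. For finite classes and a suitable $\beta$, their main theorem states that (A1)–(A4) imply

$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\frac H\kappa\sqrt{dT\log(HT|\mathcal G||\mathcal V|)}\Big).\tag{3}$$

### 3.2 Discriminator Multiplicity

Decomposability is what allows the squared conditional mean in (A1) to be estimated. Without it, we work with the plain averages

$$\bar\ell_h(f,g,v)=\mathbb E_{\pi_g}\,\ell_{h,g}(o_h,f,v).$$

**Definition 1 (Averaged ABC class).** An MDP together with $(\mathcal F,\mathcal V,\ell,G)$ is an *averaged ABC class of multiplicity $k$* if the following hold.

1. **(Validity)** $\bar\ell_h(f^*,g,v)=0$ for all $h,g,v$.
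2. **(Averaged domination)** For every $(h,f)$ there is a set $\mathcal V_{h,f}\subseteq\mathcal V$ of size at most $k$, unknown to the learner, with
$$\max_{v\in\mathcal V_{h,f}}\|\bar\ell_h(f,g,v)\|\ge|G_h(f,g)|\qquad\text{for all }g\in\mathcal F.$$
3. **(Bellman dominance)** Condition (A2) holds.

**Comparison with Earlier Classes.**

- *Generalized bilinear classes.* A value $k\ge|\mathcal V|$ places no restriction on $\mathcal V_{h,f}$. For low-rank $G$ and scalar $\ell$, we then recover the on-policy generalized bilinear classes of Du et al. (2021), with symmetric discriminators and linear transformation functions.
- *ABC classes.* Averaged domination implies (A1), by Jensen's inequality. So Definition 1 strengthens (A1) and drops (A3).
- *Global discriminator optimality.* For complete symmetric discriminator classes, Chen et al. obtain (A4) from the signed inequality $\mathbb E[\ell(v^*)\mid s,a]\ge|\mathbb E[\ell(v)\mid s,a]|$. Taking expectations in this inequality gives multiplicity one. Thus $k=1$ is the averaged form of their assumption. The unsigned condition (A4) does not bound $k$, and all instances in our lower bound satisfy it.

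## 4 Algorithm and Main Results

Let $N_{\mathcal F},N_{\mathcal V}\ge3$ be upper bounds on $|\mathcal F|$ and $|\mathcal V|$, and let $d,k\ge1$ and $T\ge2$ be integers. Define

$$K=\min\{k,\,d,\,\log N_{\mathcal F}\},\qquad\Psi=\log N_{\mathcal F}+K\log N_{\mathcal V}.$$

### 4.1 Elimination by Counting Alarms

A wrong hypothesis may show a large error under a few policies or a small error under many. Algorithm 1 therefore runs randomly drawn policies in batches of every dyadic length. It counts, separately for each discriminator, the batches whose empirical mean is significantly nonzero. We write $\hat\ell_h(f,v)$ for the average of $\ell_{h,g}(o_h,f,v)$ over a batch that executes $\pi_g$.

> **Algorithm 1** (parameters $A,q,\Gamma$; it halts after $T$ episodes in total)
>
> **Subroutine** $\mathrm{Test}(\theta,n)$. Set $\mathcal F'=\{f:V_f\ge\theta\}$, $B=1$, and all counters to zero. Return *empty* as soon as $\mathcal F'=\varnothing$, and *alive* as soon as $n$ episodes have been used. Until then, repeat the following *sweep*.
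> 1. For each $b\in\{1,2,4,\dots,B\}$, run $B/b$ batches. Each batch draws a fresh uniform $g\in\mathcal F'$ and executes $\pi_g$ for $b$ episodes.
> 2. In each batch, count an *alarm* for $(h,f,v)$ if $\|\hat\ell_h(f,v)\|^2>8A/b$.
> 3. Remove from $\mathcal F'$ every $f$ for which some $(h,f,v)$ has accumulated at least $q$ alarms.
> 4. If this removed more than half of $\mathcal F'$, reset $B$ to 1. Otherwise double $B$.
>
> **Main loop.** Start with $[\mathrm{lo},\mathrm{hi}]=[0,1]$. While $w=\mathrm{hi}-\mathrm{lo}>1/T$, let $\theta$ be the midpoint and call $\mathrm{Test}(\theta,\lceil(4\Gamma/w)^2\rceil)$. On *empty*, set $\mathrm{hi}=\theta$. On *alive*, set $\mathrm{lo}=\theta-w/4$. Finally call $\mathrm{Test}(\mathrm{lo},T)$.

The parameters are specified in §B.2. When $K=d$ we use a variant of optimistic elimination instead, which is also given there.

### 4.2 Regret Bounds

Our main result is the following lower bound.

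**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $H\ge3$, $\kappa\in(0,1]$ and $\epsilon\in(0,1/256]$. Suppose that $N_{\mathcal V}\ge2H^4$, that $\min\{d,\log N_{\mathcal F}\}\ge C\log(dT)$, and that

$$T\le c\,\frac{H^2d\,\Psi}{\kappa^2\epsilon^2}.$$

Then there are $(\mathcal F,\mathcal V,\ell)$ with $|\mathcal F|\le N_{\mathcal F}$ and $|\mathcal V|\le N_{\mathcal V}$, and a family of MDPs, such that:

1. Every member is an averaged ABC class of multiplicity $k$, with rank at most $d$ and constant $\kappa$. It also satisfies (A1) and (A4).
2. For every algorithm that uses $T$ episodes, there is a member on which $\mathbb E\,\mathrm{Regret}(T)\ge2\epsilon T$ and the output policy is $\epsilon$-optimal with probability at most $1/6$.

Each factor of $dK\log N_{\mathcal V}$ has its own source. Under another hypothesis's policy, a wrong hypothesis typically shows a signal of relative size $d^{-1/2}$, which costs a factor $d$. The signal is hidden behind a random parity, and finding that parity costs a factor $\log N_{\mathcal V}$. After the learner has paid for about $K$ such searches, an $e^{-O(K)}$ fraction of the wrong hypotheses still looks like $f^*$.

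**Theorem 3 (Upper bound).** Consider an averaged ABC class of multiplicity $k$ with $\dim_{\rm FE}(\mathcal F,G,T^{-1/2})\le d$. There is an algorithm that, given $(\mathcal F,\mathcal V,\ell,d,k,\kappa,T)$, achieves

$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\Big(\frac H\kappa\sqrt{dT\Psi}\Big).$$

Taking the largest admissible $\epsilon$ in Theorem 2 gives the minimax rate.

**Corollary 4.** Suppose $H\ge3$, $N_{\mathcal V}\ge2H^4$ and $\min\{d,\log N_{\mathcal F}\}\ge C\log(dT)$. Over averaged ABC classes of rank at most $d$ and multiplicity $k$, the minimax expected regret is $\tilde\Theta\big(\min\{T,\frac H\kappa\sqrt{dT\Psi}\}\big)$.

The sample complexity upper bounds in Table 1 follow by returning a uniformly chosen $\pi^t$ and applying Markov's inequality.

### 4.3 Implications for Specific Estimation Functions

**Weighted Bellman Residuals.** The quadratic dependence on the rank already occurs for a standard model-free estimation function.

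**Corollary 5.** For all large $d$, there are averaged ABC classes with rank at most $d$, $H=3$, $\kappa=1/64$, $\log|\mathcal F|\le d$, $\log|\mathcal V|\le d$, and

$$\ell_h(o_h,f,v)=v(s_h)\big(Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})\big),\qquad v(s_h)\in\{0,1\},$$

on which finding a $1/256$-optimal policy with probability $1/2$ takes $\Omega(d^3)$ episodes.

With $\mathcal G=\mathcal F$, the bound (3) would give $\tilde O(d^2)$ episodes. These classes satisfy all of its hypotheses except decomposability.

**Decomposable Estimation Functions.** Under (A3), global discriminator optimality matters for OPERA as written, but it can be removed.

**Proposition 6.**

(a) Under (A1)–(A3), OPERA with a modified discriminator class has expected regret $O\big(\frac H\kappa\sqrt{dT\log(HT|\mathcal G|)}\big)$.

(b) For every $N$, there is a model-based class of rank one that satisfies (A1)–(A3), with $H=2$, $\kappa=1/2$, $|\mathcal F|=|\mathcal G|=N+1$ and $|\mathcal V|=2N$. On it, unmodified OPERA has regret at least $\frac12\min\{T,N\beta\}$ for every $\beta\ge1$.

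## 5 Conclusion and Future Work

Under averaged domination, either decomposability or multiplicity one gives OPERA's linear dependence on the rank. With neither, the factor $d^2\log|\mathcal V|$ cannot be improved once $\log|\mathcal F|\ge d$. The multiplicity interpolates between these cases.

Three questions remain. First, our lower bound obtains its factor $H^2/\epsilon^2$ with a Bellman residual rescaled to have unit range, and we do not know whether that factor persists without rescaling. Second, we have not treated $V$-type classes, where the number of actions enters the rate. Third, our algorithms enumerate $\mathcal F$ and $\mathcal V$, and we make no claim about computational efficiency.

# Appendix

§A reviews earlier work. §B proves Theorems 2 and 3, and §C proves the statements of §4.3. The lemmas used along the way are proved in §D.

## A Related Work

**Upper Bounds from Average Errors.** The closest works are Chen et al. (2022), Du et al. (2021) and Sun et al. (2019). Dong et al. (2020) obtain $\sqrt T$ regret under low Bellman rank, with finitely many actions and no discriminators. For on-policy bilinear classes without completeness, Foster et al. (2023) obtain $T^{3/4}$ regret. Liu et al. (2025) improve this to $T^{2/3}$. They allow a maximum over several estimation functions, and their estimation term grows linearly in the number of these functions. Bellman residuals weighted by test functions are used in offline RL by Xie and Jiang (2020) and Zanette and Wainwright (2022).

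**Lower Bounds.** The $d\sqrt T$ bound for linear bandits (Dani et al., 2008) has the form $\sqrt{dT\log|\mathcal F|}$ with $\log|\mathcal F|\approx d$, which is consistent with OPERA's rate. Sun et al. prove exponential lower bounds when there is no rank assumption, and for a restricted class of model-free algorithms. We know of no earlier lower bound in these frameworks in which the hypothesis and discriminator entropies multiply.

**Techniques.** Several of our ingredients are standard.

- Nearly orthogonal random vectors appear in the RL lower bounds of Du et al. (2020).
- Lemmas 8 and 9 build on the second-moment method for mixtures (Ingster and Suslina, 2003). Lemma 8 needs an inverse moment under adaptive sampling.
- The dyadic batches follow Levin's work investment strategy (see Goldreich, 2017).
- Sampling hypotheses and then decoupling is familiar from posterior sampling (Zhang, 2022).
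- Step 5 of §B.2 adapts OLIVE (Jiang et al., 2017), with the adaptive accuracy of Dong et al. (2020).
- Proposition 6(a) extends the Scheffé construction that Sun et al. use for total variation.

## B Proof of Main Results

### B.1 Proof of Theorem 2

Put $\alpha=4\epsilon\le1/64$ and $R=3T$. Steps 1–4 treat the main case $K\log N_{\mathcal V}\ge\log N_{\mathcal F}$. Step 5 treats the other case.

**Step 1: A Search Game.** Set

$$m=H-2,\qquad\gamma=16\kappa\alpha/m\le1/4,\qquad N=\lfloor\min\{N_{\mathcal F},e^{d/8}\}\rfloor.$$

Let $U=\{0,1\}^n$, where $2^n$ is the largest power of two not exceeding $N_{\mathcal V}$. Write $\chi_u(x)=(-1)^{u\cdot x}$ for $u,x\in U$, and put $\tau=\frac1{10}\log|U|$. Let $p$ be the largest power of two not exceeding $\min\{k,\frac1{10}\log N\}$.

For large $C$ we have $\log N\ge\frac1{10}\min\{d,\log N_{\mathcal F}\}\ge10$, so $p$ exists and $p\ge K/200$. Also $\gamma\le192\kappa\epsilon/H$ and $\tau\ge\frac1{20}\log N_{\mathcal V}$. For large $C$ and small $c$, the hypotheses therefore give

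$$|U|\ge m^4,\qquad N\ge\max\{e^{10p},10^4R^2\},\qquad R\gamma^2/d\le p\tau/18.\tag{4}$$

Each $f\in[N]$ receives the following hidden data, all drawn independently:

- a vector $W_f\sim\mathcal N(0,I_d/d)$;
- a uniform *color* $c_f(g)\in[p]$ for each $g\in[N]$;
- a uniform *key* $u_f(h,j)\in U$ for each layer $h\in\{2,\dots,H-1\}$ and color $j\in[p]$.

Put $X_g=W_g/\|W_g\|$, and let $\zeta_f(g)$ be $\gamma\langle W_f,X_g\rangle$ clipped to $[-\frac12,\frac12]$.

A player makes at most $R$ adaptive queries in $[N]$. The answer to a query $g$ is drawn afresh, independently for each layer $h$. It consists of a uniform $x_h\in U$ and conditionally independent signs $b_{h,f}\in\{\pm1\}$, one for each $f\ne g$, with

$$\mathbb E[b_{h,f}\mid x_h]=\zeta_f(g)\,\chi_{u_f(h,c_f(g))}(x_h).\tag{5}$$

Let $\mathbb P_0$ be the joint law of the hidden data and the play. Let $\mathbb P_f$ be the same law, except that the signs $b_{h,f}$ of this one $f$ are fair. Let $E_f$ be the event that $f$ is queried. We will show that

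$$\frac1N\sum_{f=1}^N\mathbb P_f(E_f)\le\frac1{10}.\tag{6}$$

**Step 2: Change of Measure.** Fix $f$. Let the transcript $\xi$ consist of the hidden data of all other indices, the player's random seed, and the play. The play is cut off just before the answer to the first query of $f$, if there is one. The event $E_f$ is determined by $\xi$.

The vector $X_f$ affects only answers to the query $f$. Hence under $\mathbb P_f$, the transcript is independent of the hidden data of $f$. Call its law $P$.

Let $g_1,g_2,\dots$ be the answered queries in $\xi$, and put $z=(W_f,c_f)$. Call $\xi$ *quiet for $z$* if

$$\sum_{t:\,c_f(g_t)=j}\zeta_f(g_t)^2\le\tau\qquad\text{for every }j\in[p].$$

**Lemma 7.** Every fixed transcript is quiet for a random $z$ with probability at least $(2e)^{-p}$.

Given $z$ and the keys of $f$, the likelihood ratio against $P$ involves only the signs of $f$. Averaging over the independent keys, the density of $\xi$ under $\mathbb P_0(\cdot\mid z)$ with respect to $P$ is

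$$\Lambda_z=\prod_{h,j}\Big(\frac1{|U|}\sum_{u\in U}\lambda_u^{h,j}\Big),\qquad\lambda_u^{h,j}=\prod_{t:\,c_f(g_t)=j}\big(1+\zeta_f(g_t)\,b^t_{h,f}\,\chi_u(x^t_h)\big).$$

**Lemma 8.** For every $z$, we have $\mathbb E_P\big[\mathbf 1\{\xi\text{ is quiet for }z\}/\Lambda_z\big]\le e^p$.

The Cauchy–Schwarz inequality and Lemma 8 give

$$P(E_f,\ \xi\text{ quiet for }z)^2\le e^p\,\mathbb E_P[\mathbf 1_{E_f}\Lambda_z]=e^p\,\mathbb P_0(E_f\mid z).$$

Average over $z$. By Jensen's inequality, Fubini's theorem and Lemma 7, the left side has mean at least $(2e)^{-2p}\,\mathbb P_f(E_f)^2$. Since $4e^3\le e^5$,

$$\mathbb P_f(E_f)^2\le e^{5p}\,\mathbb P_0(E_f).$$

There are at most $R$ queries, so $\sum_f\mathbb P_0(E_f)\le R$. The left side of (6) is therefore at most $(e^{5p}R/N)^{1/2}$. By (4), this is at most $(R/\sqrt N)^{1/2}\le1/10$, which proves (6).

**Step 3: The Family of MDPs.** Call the hidden data *regular* if $\|W_f\|\in[\frac12,2]$ for all $f$. By the Chernoff bound for the $\chi^2$ distribution, regularity fails with probability at most $2Ne^{-d/4}\le2/N\le1/10$. For regular data, no clipping occurs.

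There is one MDP for each choice of regular data and each $f^*\in[N]$. The action set and $\mathcal F$ are both $[N]$. A state at step $h\ge2$ is a triple $(g,x,Y)\in[N]\times U\times\mathbb Z^N$ with $\|Y\|_\infty\le h-2$.

- At step 1, action $g$ leads to $(g,x,0)$ with $x$ uniform.
- At steps $2\le h\le H-1$, actions have no effect. The state $(g,x,Y)$ moves to $(g,x',Y+b)$ with a fresh uniform $x'$.
- For $f\ne g$, the sign $b_f$ follows (5) with $x_h=x$, except that $b_{f^*}$ is fair. The remaining sign $b_g$ is $+1$ if $g=f^*$ and $-1$ otherwise.

For $2\le h\le H$, define

$$V_{h,f}(g,x,Y)=\begin{cases}\frac\alpha4\big(1+Y_f/m\big),&g\ne f,\\[2pt]\frac\alpha2\big(1+(Y_f+H-h)/m\big),&g=f.\end{cases}$$

These values lie in $[0,\alpha]$. The action values are

$$Q_{1,f}(s_1,g)=\tfrac\alpha4+\tfrac{3\alpha}4\mathbf 1\{g=f\},\qquad Q_{H,f}(s,a)=\mathbf 1\{a=f\}V_{H,f}(s),$$

and $Q_{h,f}(s,a)=V_{h,f}(s)$ for $1<h<H$. The greedy policy $\pi_f$ always plays $f$. The only reward is $r_H=Q_{H,f^*}(s_H,a_H)$.

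From step 2 on, $V_{h,f^*}(s_h)$ is a martingale from every state. Hence $Q_{h,f^*}=Q_h^*$ for all $h$. In particular, any first action other than $f^*$ loses at least $3\alpha/4=3\epsilon$.

The discriminators are $v_u=(1+\chi_u(x))/2$ for $u\in U$, set to zero at steps 1 and $H$. The estimation function is

$$\ell_h(o_h,f,v)=\frac m\alpha\,v(s_h)\,e_{h,f}(o_h).\tag{7}$$

At a middle step, it equals $-v(s_h)b_f/4$ if $g\ne f$, and $v(s_h)(1-b_f)/2$ if $g=f$. So $|\ell|\le1$. None of $\mathcal F$, $\mathcal V$ and $\ell$ depends on $f^*$ or on the hidden data.

Take $G_1=G_H=0$. At the middle steps, take

$$G_h(f,g)=\tfrac\gamma8\,\mathbf 1\{f\ne f^*\}\,\langle W_f,X_g\rangle,\qquad\mathcal V_{h,f}=\{v_{u_f(h,j)}:j\in[p]\}.$$

Then $G$ has rank at most $d$, and $|\mathcal V_{h,f}|\le k$. We check the remaining conditions.

- *Validity* holds because $e_{h,f^*}$ has conditional mean zero.
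- *Averaged domination.* Let $f\ne f^*$ and $g\ne f$, and put $u=u_f(h,c_f(g))$. Then $|\bar\ell_h(f,g,v_u)|=\frac18|\zeta_f(g)|(1+\mathbb E\chi_u)\ge|G_h(f,g)|$. If $g=f\ne f^*$, every $v_u$ gives $\bar\ell_h\ge\frac12\ge G_h(f,f)$. This also gives (A1).
- *Bellman dominance.* For $f\ne f^*$, we have $\mathcal E_1(f)=\mathcal E_H(f)=0$. At the middle steps, $\mathcal E_h(f)=\alpha/m$ and $G_h(f,f)\ge\gamma/16=\kappa\alpha/m$.
- *Condition (A4)* holds with $v_0$, which equals one at every middle step.

**Step 4: From Learning to Searching.** Turn a learning algorithm into a player as follows. In each episode, query the first action $g$ and build the states from the answer, taking $b_g=-1$ and a fresh uniform $x$ at step $H$. Then query the last action and report reward zero. After $T$ episodes, query a first action sampled from the output policy. This uses $2T+1\le R$ queries.

Under $\mathbb P_{f^*}$ with regular data, the simulation is exact until $f^*$ is queried. Condition (6) on regularity, which has probability at least $9/10$. It follows that on some member of the family, $f^*$ is queried with probability at most $1/9$.

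On that member, the expected regret is at least $\frac89\cdot3\epsilon T\ge2\epsilon T$. An $\epsilon$-optimal policy starts with $f^*$ with probability at least $2/3$. So the output is $\epsilon$-optimal with probability at most $\frac19\cdot\frac32=\frac16$.

**Step 5: The Hypothesis Entropy Term.** Now suppose that $K\log N_{\mathcal V}<\log N_{\mathcal F}$. Put $M=\lfloor N_{\mathcal F}/d\rfloor$ and $\gamma=\kappa\alpha/H$. The action set and $\mathcal F$ are both $[dM]$, divided into $d$ groups of size $M$.

The first action $g$ leads to a state $(g,b)$, which then stays fixed. For $f$ outside the group of $g$, we set $b_f=0$. Inside the group, the $b_f$ are independent signs of mean $\gamma$, except that $b_{f^*}$ is fair. Each step pays $\frac\alpha H\mathbf 1\{g=f^*\}$. Set

$$Q_{h,f}=\alpha\,\frac{H-h+1}H\,\mathbf 1\{g=f\}.$$

There is one discriminator, and $\ell_h(o_h,f)$ is the coordinate $b_f$ of $s_{h+1}$. Take $G_h=\bar\ell_h$. It equals $\gamma$ if $f\ne f^*$ and $f,g$ share a group, and it is zero otherwise. This $G$ has rank at most $d$, and $\mathcal E_h(f)=\frac\alpha H\mathbf 1\{f\ne f^*\}$. So part 1 of the theorem holds.

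**Lemma 9.** Suppose that a query $g$ returns the vector $b$ above and that $f^*$ is uniform. Then $R$ adaptive queries include $f^*$ with probability at most $\dfrac{4R\gamma^2}{d\log M}+2\sqrt R\,M^{-1/4}$.

For large $C$ we have $M\ge\sqrt{N_{\mathcal F}}$, and for small $c$ the bound in Lemma 9 is then at most $1/9$. A wrong first action loses $\alpha\ge3\epsilon$. The reduction of Step 4, querying first actions only, completes the proof. ∎

### B.2 Proof of Theorem 3

Steps 1–4 analyze Algorithm 1, which we use when $K\in\{k,\log N_{\mathcal F}\}$. Choose

$$(A,q)=\begin{cases}\big(\log(2eT),\ \lceil\log(HN_{\mathcal V}T^2)\rceil\big),&K=k,\\[2pt]\big(\log(2HN_{\mathcal V}T^3),\ 1\big),&\text{otherwise}.\end{cases}$$

Put $J=2+\log_2T$. For a large absolute constant $C_0$, put

$$\beta=128A\big[2k(q-1)+2\log(HN_{\mathcal F}T^2)+J(1+\log_2N_{\mathcal F})\big],\qquad\Gamma=C_0\frac H\kappa\sqrt{dJ\beta}.$$

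In both cases $\beta=\tilde O(\Psi)$.

Steps 1–3 concern one call of Test, conditionally on the past. Let $B_\sigma$ and $\mu_\sigma$ be the value of $B$ and the sampling distribution in sweep $\sigma$. Since $B_\sigma\le2T$, this sweep uses at most $JB_\sigma$ episodes. Every reset at least halves $\mathcal F'$, so there are at most $J(1+\log_2N_{\mathcal F})$ sweeps.

**Step 1: Survival of $f^*$.** By validity and (F2), each batch raises an alarm for $(h,f^*,v)$ with conditional probability at most $2e^{-A}$. There are at most $T$ batches. So $q$ alarms occur with probability at most

$$(2Te^{-A})^q\le(HN_{\mathcal V}T^2)^{-1}.$$

By a union bound, $f^*$ is removed with probability at most $T^{-2}$.

**Step 2: Survivors Have Small Coupling.**

**Lemma 10.** With probability at least $1-T^{-2}$, every $f$ that survives sweep $\sigma$ satisfies

$$\sum_{\sigma'\le\sigma}B_{\sigma'}\,\mathbb E_{g\sim\mu_{\sigma'}}G_h(f,g)^2\le\beta,$$

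simultaneously for all $h$ and $\sigma$.

This bound also controls the sweep in progress. Either $B_\sigma=1$, or $B_\sigma=2B_{\sigma-1}$ and $\mu_\sigma\le2\mu_{\sigma-1}$. In both cases, $B_\sigma\mathbb E_{g\sim\mu_\sigma}G_h(f,g)^2\le4\beta$ for every $f$ in the support of $\mu_\sigma$.

Let $\nu_t$ be the sampling distribution in force at episode $t$ of the call. We conclude that

$$\sum_{s<t}\mathbb E_{g\sim\nu_s}G_h(f,g)^2\le5J\beta\qquad\text{for all }f\in\operatorname{supp}\nu_t.\tag{8}$$

**Step 3: Decoupling.**

**Lemma 11.** Let $n\le T$ and $\beta'\ge1$. If distributions $\nu_1,\dots,\nu_n$ satisfy (8) with right side $\beta'$, then $\sum_{t\le n}\mathbb E_{f\sim\nu_t}|G_h(f,f)|\le C\sqrt{d\beta'n}$.

Combine Lemma 11 with (1) and Bellman dominance. If the call lasts $n$ episodes, then

$$\sum_{t\le n}\mathbb E_{f\sim\nu_t}\big(\theta-V^{\pi_f}\big)\le\sum_{t\le n}\mathbb E_{f\sim\nu_t}\big(V_f-V^{\pi_f}\big)\le\Gamma\sqrt n.\tag{9}$$

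**Step 4: The Threshold Search.** Each iteration multiplies $w$ by at most $3/4$, so there are $O(\log T)$ calls. The failure events of Steps 1 and 2 therefore contribute $O(1)$ to the expected regret. Assume that none occurs.

The interval $[\mathrm{lo},\mathrm{hi}]$ always contains $V^*$. If a call returns *empty*, then $f^*$ was never in $\mathcal F'$, so $V^*<\theta$. If it returns *alive* after $n$ episodes, then (9) gives $V^*\ge\theta-\Gamma/\sqrt n\ge\theta-w/4$. In particular, the final call does not return *empty*.

Every call has $V^*-\theta\le w$. A call in the loop lasts $n\le32\Gamma^2/w^2$ episodes, so $nw\le6\Gamma\sqrt n$. The final call satisfies the same inequality because $w\le1/T$. By (9), each call has

$$\sum_{t\le n}\mathbb E_{f\sim\nu_t}(V^*-V^{\pi_f})\le7\Gamma\sqrt n.$$

The length of a batch is fixed before its hypothesis is drawn. So the sum of the left sides over all calls has the same expectation as the regret. By the Cauchy–Schwarz inequality, the expected regret is $O(\Gamma\sqrt{T\log T})$, as required.

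**Step 5: The Case $K=d$.** For a large absolute constant $C_1$, put

$$L=\log(2HTN_{\mathcal V})+\frac{\log N_{\mathcal F}}d,\qquad\Delta_j=2^{-j},\qquad\eta_j=\frac{\kappa\Delta_j}{2\sqrt d},\qquad n_j=\Big\lceil\frac{C_1L}{\eta_j^2}\Big\rceil.$$

Since $dL=\tilde O(\Psi)$, it suffices to prove a regret bound of $\tilde O(\frac H\kappa d\sqrt{LT})$. Let $J$ now be the largest integer with $\Delta_J\ge\frac d\kappa\sqrt{L/T}$. If $J<1$, the bound is trivial. Otherwise $1\le J\le\log_2T$.

The algorithm works in rounds. Each round picks the surviving hypothesis $g$ with the largest $V_g$. For $j=1,\dots,J$, it does the following.

1. Run a batch of $n_j$ episodes of $\pi_g$. Remove every $f$ with $\max_{h,v}\|\hat\ell_h(f,v)\|>\eta_j$.
2. Form the empirical estimates $\hat{\mathcal E}_h$ of $\mathcal E_h(g)$ and $\hat D$ of $D=V_g-V^{\pi_g}$. Put $I_j=\{h:|\hat{\mathcal E}_h|\ge2\Delta_j\}$.
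3. End the round *at level $j$* if $I_j\ne\varnothing$ and $\hat D\le16J\Delta_j|I_j|$.

If no level ends the round, play $\pi_g$ from then on. For the analysis, let the round in progress at episode $T$ finish its levels. At most $2T$ batches are then involved.

With probability $1-O(1/T)$, the following two statements hold.

- **(i)** In every batch of level $j$, the estimates $\hat\ell_h(f^*,v)$, $\hat{\mathcal E}_h$ and $\hat D$ are within $\eta_j$ of their means.
- **(ii)** For every $(h,f)$ and every set of at most $d$ batches of level $j$, we have $\sum\|\hat\ell_h(f,v)-\bar\ell_h(f,g,v)\|^2\le d\eta_j^2$. In each term, $g$ is the hypothesis of the batch and $v$ is a fixed maximizer of $\|\bar\ell_h(f,g,\cdot)\|$.

Statement (i) follows from (F2) and a union bound. For (ii), integrating (F2) shows that a batch of length $n$ has $\mathbb E\exp(n\|\hat\ell-\bar\ell\|^2/16)\le3$, given the past. The product over a fixed set of at most $d$ batch indices thus has mean at most $3^d$. Apply Markov's inequality and a union bound over at most $(2T+1)^dHN_{\mathcal F}$ choices. This gives $\sum n\|\hat\ell-\bar\ell\|^2\le C_1dL$, which implies (ii).

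Assume (i) and (ii). Then $f^*$ survives, so each episode of a round has regret at most $D$, and $D\ge0$.

*Rounds that end.* Fix $(h,j)$. Let $g_1,g_2,\dots$ be the hypotheses of the rounds that end at level $j$ with $h\in I_j$. By (i) and Bellman dominance, $|G_h(g_t,g_t)|>\kappa\Delta_j\ge T^{-1/2}$. Each $g_t$ survived the earlier batches. For $t\le d+1$, averaged domination and (ii) therefore give

$$\Big(\sum_{s<t}G_h(g_t,g_s)^2\Big)^{1/2}\le2\sqrt d\,\eta_j=\kappa\Delta_j.$$

By the definition of $\dim_{\rm FE}$, there are at most $d$ such rounds. Hence the sum of $|I_j|$ over rounds ending at level $j$ is at most $Hd$. Such a round uses $O(n_j)$ episodes and has $D\le17J\Delta_j|I_j|$. The total regret of all rounds that end is

$$O\Big(JHd\sum_{j\le J}n_j\Delta_j\Big)=O\Big(\frac{JHd^2L}{\kappa^2\Delta_J}\Big)=O\Big(J\frac H\kappa d\sqrt{LT}\Big).$$

*A round that does not end.* For each $j$, either $I_j=\varnothing$ or $D>15J\Delta_j|I_j|$. In both cases $\Delta_j|I_j|\le D/(15J)$.

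We have $|\mathcal E_h(g)|\le2$. So any $h$ with $|\mathcal E_h(g)|\ge\frac52\Delta_J$ satisfies $\frac52\Delta_j\le|\mathcal E_h(g)|<5\Delta_j$ for some $j\in[J]$, and then $h\in I_j$ by (i). By (1),

$$D\le\tfrac52H\Delta_J+5\sum_j\Delta_j|I_j|\le\tfrac52H\Delta_J+D/3.$$

Thus $D\le4H\Delta_J$, and this round contributes at most $8\frac H\kappa d\sqrt{LT}$. ∎

## C Proofs for Specific Estimation Functions

### C.1 Proof of Corollary 5

Apply Theorem 2 with $H=3$, $\kappa=1$, $\epsilon=1/256$, $k=d$, $N_{\mathcal F}=N_{\mathcal V}=\lfloor e^d\rfloor$, and $T$ a small multiple of $d^3$. For large $d$ its conditions hold, and Steps 1–4 of §B.1 apply. The estimation function (7) is $64\,v(s_h)e_{h,f}(o_h)$. Dividing $\ell$ and $G$ by 64 gives the stated form, with $\kappa=1/64$. ∎

### C.2 Proof of Proposition 6

(a) For each $(s,a)$, fix a tuple $o^\circ$ that begins with $(s,a)$. Index the new discriminators by pairs $(f_1,f_2)\in\mathcal F\times\mathcal G$. At $(h,g,s,a)$, such a pair acts as an element $v\in\mathcal V$ that maximizes

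$$\|\ell_{h,g}(o^\circ,f_1,f_1,v)-\ell_{h,g}(o^\circ,f_1,f_2,v)\|.$$

The learner can compute this choice. It depends on the observation only through $(s,a)$, so (A3) is preserved.

By (A3), the pair $(f,\mathcal Tf)$ maximizes $\|\mathbb E[\ell_{h,g}(o_h,f,v)\mid s,a]\|$ over $\mathcal V$ at every $(g,s,a)$. So the new class satisfies (A4) and inherits (A1). It has at most $|\mathcal G|^2$ members, and (3) applies.

(b) At step 1, action $a\in\{0,\dots,N\}$ leads to state 1 with probability $p(a)$ and to state 0 otherwise. The reward at step 2 equals the state. The true model $f^*=0$ has $p_0(0)=\frac12$ and $p_0(a)=0$ for $a\ge1$. Model $f\in[N]$ has $p_f(f)=1$ and $p_f(a)=\frac12$ for $a\ne f$.

The discriminators are $\pm v_g$ for $g\in[N]$, where $v_g(s,a,s')=\mathbf 1\{a=g\}\,s'$. At step 1, use the witness estimation function

$$\ell(o,f,f',v)=\mathbb E_{\tilde s\sim f'}\,v(s,a,\tilde s)-v(s,a,s'),$$

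and use zero at step 2. Then (A3) holds with $\mathcal Tf=f^*$. Conditions (A1) and (A2) hold with $G_1(f,g)=\frac12\mathbf 1\{f\ne0\}\mathbf 1\{g\ne0\}$, $G_2=0$ and $\kappa=\frac12$.

Let $n_g$ count the plays of action $g$. Constraint (2) reads $n_g\,p_f(g)^2\le\beta$ for all $g\in[N]$. Action $g$ is played only while model $g$ is feasible, so $n_g\le\beta+1\le4\beta$ at all times. Model $f\in[N]$ therefore stays feasible until $n_f>\beta$.

Each such model predicts value one, so OPERA prefers it to $f^*$. Each of the first $N\beta$ episodes thus has regret $\frac12$. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 7

The transcript fixes the unit vectors $X_g$ for $g\ne f$. It also fixes the number $n_g$ of answered queries to each $g$, with $\sum_gn_g\le R$. Put

$$a_g=n_g\gamma^2\langle W_f,X_g\rangle^2,\qquad\tau_0=\tau/9.$$

Clipping only decreases $|\zeta_f(g)|$. So it suffices to show that, with probability at least $(2e)^{-p}$, the weights $a_g$ of each color sum to at most $\tau$.

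*The vector.* A standard normal $Z$ satisfies

$$\Pr(|Z|\le t)\ge e^{-2/t^2}\qquad\text{for all }t>0.$$

For $t\ge\sqrt2$, this follows from Chebyshev's inequality and $1-y\ge e^{-2y}$ on $[0,\frac12]$. It extends to $t<\sqrt2$ because, on that range, $\Pr(|Z|\le t)/t$ is decreasing and $e^{-2/t^2}/t$ is increasing.

Hence $\Pr(a_g\le\tau_0)\ge\exp(-2\mathbb Ea_g/\tau_0)$. By (4), $\sum_g\mathbb Ea_g\le R\gamma^2/d\le p\tau_0/2$. Markov's inequality then gives $\Pr(\sum_ga_g\le p\tau_0)\ge\frac12$. All of these events are closed, convex and symmetric in $W_f$. Repeated use of (F3) yields

$$\Pr\Big(\max_ga_g\le\tau_0,\ \sum_ga_g\le p\tau_0\Big)\ge\tfrac12e^{-p}.\tag{10}$$

*The colors.* Fix $W_f$ in the event of (10). Generate each color from $\log_2p$ fair bits, so that the weights descend a binary tree with $p-1$ internal nodes.

Suppose that a node holds total weight $S$. Its children receive $(S\pm D)/2$, where $D$ is a randomly signed sum of its weights. We have $\mathbb ED^2\le\tau_0S$. So with conditional probability at least $\frac12$, $|D|\le\sqrt{2\tau_0S}$. In that case each child's weight $S'$ satisfies

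$$\sqrt{S'}\le\sqrt{S/2}+\sqrt{\tau_0}/2.$$

Different nodes use different bits, so this happens at all nodes with probability at least $2^{-(p-1)}$. Every leaf then has weight at most

$$\Big(\sqrt{\tau_0}+\frac{\sqrt{\tau_0}/2}{1-2^{-1/2}}\Big)^2\le9\tau_0=\tau.$$

Multiplying $2^{-(p-1)}$ by the bound in (10) gives $(2e)^{-p}$. ∎

### D.2 Proof of Lemma 8

Fix $z$ and work under $P$. Reveal the answers one layer at a time, and stop before the first answer that would make the transcript not quiet. Each revealed layer updates the products $\lambda_u=\lambda_u^{h,j}$ of exactly one pair $(h,j)$, by

$$\lambda_u\leftarrow\lambda_u\,(1+\zeta b\chi_u(x)).$$

Here $\zeta$ is determined by the past, $|\zeta|\le\frac12$, and $(x,b)$ is uniform given the past. The multipliers have mean one and satisfy

$$\mathbb E\big[(1+\zeta b\chi_u)(1+\zeta b\chi_{u'})\big]=1+\zeta^2\mathbf 1\{u=u'\},\qquad\mathbb E(1+\zeta b\chi_u)^{-2}=\frac{1+\zeta^2}{(1-\zeta^2)^2}\le e^{4\zeta^2}.\tag{11}$$

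For one pair $(h,j)$, let $\lambda$ be the average of the $\lambda_u$. Let $\rho$ be $\tau$ minus the sum of $\zeta^2$ over the pair's updates so far. The stopping rule ensures $\rho\ge0$. With $a=e^{-13\tau/2}$, define

$$\Phi=1+\frac1{2a}\Big[(\lambda-1)^2+\frac{e^\rho-1}{|U|^2}\sum_u\lambda_u^2\Big]+\frac{a\,e^{4\rho}}{2|U|}\sum_u\lambda_u^{-2}.$$

This potential has three properties.

First, $\Phi\ge1/\lambda$. Indeed,

$$\frac1\lambda=1+\frac{1-\lambda}\lambda\le1+\frac{(\lambda-1)^2}{2a}+\frac a{2\lambda^2},$$

and $\lambda^{-2}\le|U|^{-1}\sum_u\lambda_u^{-2}$ by convexity.

Second, $\Phi$ is a supermartingale. The bracket equals

$$1-2\lambda+|U|^{-2}\sum_{u\ne u'}\lambda_u\lambda_{u'}+|U|^{-2}\sum_ue^\rho\lambda_u^2.$$

By (11), $\lambda$ and the products $\lambda_u\lambda_{u'}$ with $u\ne u'$ are martingales. Also by (11), $e^\rho\lambda_u^2$ and $e^{4\rho}\lambda_u^{-2}$ are supermartingales.

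Third, since $|U|=e^{10\tau}\ge m^4$, the initial value of $\Phi$ is at most

$$1+\frac{e^\tau}{2a|U|}+\frac{ae^{4\tau}}2=1+|U|^{-1/4}\le1+\frac1m.$$

Only one of the $mp$ potentials changes at a time. Their product is therefore a nonnegative supermartingale, and it starts at no more than $(1+1/m)^{mp}\le e^p$. On a quiet transcript there is no early stop, and the final product is at least $1/\Lambda_z$. ∎

### D.3 Proof of Lemma 9

Draw each group's sequence of answers in advance. Let $\mathbb P_0$ be the law in which every sign has mean $\gamma$, and let $\mathbb P_f$ be the law when $f^*=f$. Put $n_0=\lfloor\log M/(4\gamma^2)\rfloor$.

Let $\Lambda_f$ be the likelihood ratio of $\mathbb P_f$ to $\mathbb P_0$ on the first $n_0$ signs of $f$. Under $\mathbb P_0$, these ratios are independent with mean one and second moment $(1-\gamma^2)^{-n_0}\le\sqrt M$.

Let $B_i$ be the event that group $i$ receives more than $n_0$ queries, and let $E_f$ be the event that $f$ is queried. For $f$ in group $i$, both $B_i$ and $E_f\setminus B_i$ depend on that group's answers only through the first $n_0$. The Cauchy–Schwarz inequality gives

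$$\frac1M\sum_{f\in\text{group }i}\mathbb P_f(B_i)\le\mathbb P_0(B_i)+M^{-1/4},\qquad\mathbb P_f(E_f\setminus B_i)\le M^{1/4}\sqrt{\mathbb P_0(E_f)}.$$

Counting queries gives $\sum_i\mathbb P_0(B_i)\le R/(n_0+1)\le4R\gamma^2/\log M$ and $\sum_f\mathbb P_0(E_f)\le R$. Averaging over all $dM$ values of $f$ bounds the probability in question by

$$\frac{4R\gamma^2}{d\log M}+M^{-1/4}+M^{1/4}\sqrt{\frac R{dM}}\le\frac{4R\gamma^2}{d\log M}+2\sqrt R\,M^{-1/4}.\qquad∎$$

### D.4 Proof of Lemma 10

Fix $(h,f)$. Let $Y_i$ indicate that batch $i$ raises an alarm for some $v\in\mathcal V_{h,f}$. Let $p_i$ be the conditional mean of $Y_i$ before the batch's hypothesis is drawn. Since $\mathbb E[e^{-Y_i}\mid\text{past}]\le e^{-p_i/2}$, the process $\exp\sum_i(p_i/2-Y_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-(HN_{\mathcal F}T^2)^{-1}$,

$$\sum_ip_i\le2\sum_iY_i+2\log(HN_{\mathcal F}T^2)\qquad\text{at all times}.\tag{12}$$

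If $f$ survives a sweep, then $\sum_iY_i\le k(q-1)$ at the end of that sweep.

Next consider a sweep with parameters $B$ and $\mu$, and put $Z=G_h(f,g)^2$ with $g\sim\mu$. Suppose that a batch of length $b$ has $Z\ge32A/b$. By averaged domination and (F2), it has $Y_i=1$ with probability at least $1-2e^{-A}\ge\frac12$.

For $z\in[32A/B,1]$, the least power of two $b\ge32A/z$ satisfies $1\le b\le B$ and $b<64A/z$. Therefore

$$\sum_{i\text{ in the sweep}}p_i\ \ge\ \frac12\sum_b\frac Bb\Pr\Big(Z\ge\frac{32A}b\Big)\ \ge\ \frac B{128A}\,\mathbb E\Big[Z\,\mathbf 1\Big\{Z\ge\frac{32A}B\Big\}\Big]\ \ge\ \frac{B\,\mathbb EZ}{128A}-\frac14.$$

Sum this over the completed sweeps, of which there are at most $J(1+\log_2N_{\mathcal F})$, and apply (12). This gives the bound $\beta$. A union bound over $(h,f)$ finishes the proof. ∎

### D.5 Proof of Lemma 11

Treat $\nu_1,\dots,\nu_n$ as fixed, and draw $f_t\sim\nu_t$ independently. Call $t$ *good* if $\sum_{s<t}G_h(f_t,f_s)^2\le2\beta'$. Given $f_t$, Markov's inequality shows that $t$ is good with probability at least $\frac12$.

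The subsequence of good indices satisfies the hypothesis of (F1) with $2\beta'$. Hence

$$\sum_{t\le n}\mathbb E|G_h(f_t,f_t)|\le2\,\mathbb E\sum_{t\text{ good}}|G_h(f_t,f_t)|\le C\sqrt{d\beta'n}.\qquad∎$$
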